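# Optimal Reduced-Rank Quadratic Classifiers for Zero-Mean Gaussian Classes: A Short Proof by Adding Noise, with a Correction to the Plateau Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Two zero-mean Gaussian classes, with nonsingular covariance matrices $\Sigma_1$ and $\Sigma_2$, are to be told apart from $k$ linear features. The Fukunaga-Koontz transform draws these features from the eigenvectors of

$$\Lambda=(\Sigma_1+\Sigma_2)^{-1/2}\,\Sigma_1\,(\Sigma_1+\Sigma_2)^{-1/2}.$$

Huo et al. (2003) stated that if at least $k$ eigenvalues are tied at the greatest distance from $1/2$ (the plateau condition), then $k$ eigenvectors from this plateau give the optimal classifier.

That statement is false as printed, and we give a counterexample in dimension four. We then give a short proof of a corrected theorem. For any fixed false alarm rate or error cost, with no plateau assumed, some optimal classifier uses the $a$ largest and the $k-a$ smallest eigenvalues, for some $a$. The original conclusion follows under the plateau condition if, on each side of $1/2$, the plateau holds either at least $k$ eigenvalues or all of them.

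The proof evaluates no error probability. It shows that any $k$ linear features can be imitated by shrinking $k$ Fukunaga-Koontz features and adding noise to them.

## 1 Introduction

The transform of Fukunaga and Koontz [4] has served since 1970 to select a few features for classes that differ in covariance. Huo et al. [7] set out to justify it by the error probabilities of the resulting classifier; see also [6]. Their main result, Theorem 3.2 of [7], says that under a plateau condition the best rank $k$ classifier uses $k$ eigenvalues farthest from $1/2$. Their argument writes the error as a $k$-fold integral, studies the case $k=1$, and then exchanges eigenvalues.

The exchange fails when it moves an eigenvalue across $1/2$, and so does the theorem. No proof of the printed statement is therefore possible. We prove its conclusion under one added condition, as a consequence of a theorem that needs no plateau at all. The proof consists of a dimension count and an identity between variances.

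Most earlier work replaces the error probability by a quantity that has a closed form; see the survey in [10]. Kadota and Shepp [8] treat the Hellinger integral and the $J$-divergence, and Kupinski and Clarkson [9] obtain eigenvector solutions for related figures of merit. Li et al. [12] reduce the maximization of Chernoff information to a short list of eigenvector candidates. Dwivedi, Wang and Tajer [3] treat several $f$-divergences with the Poincaré separation theorem; see also [2]. Guseman, Peters and Walker [5] approach the error probability itself by differentiation.

The use of interlacing, and of eigenvalues from the two ends of the spectrum, comes from this literature. Comparing experiments by randomization is due to Blackwell [1], and degradation by added noise is standard for Gaussian channels; see, e.g., [13]. Our contribution is to combine these ideas. The combination needs neither a formula for the criterion nor a monotonicity calculation, and it covers all false alarm rates and costs at once.

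In Section 2, the transform is recalled. In Section 3, the corrected theorem is stated and proved. In Section 4, we give the counterexample, and Section 5 concludes. Appendix A shows that the eigenvalues farthest from $1/2$ are always optimal for a certain average over costs.

## 2 Fukunaga-Koontz Transform & the Testing Problem

Let $\Sigma_1,\Sigma_2$ be positive definite $n\times n$ matrices. Multiply the data by $(\Sigma_1+\Sigma_2)^{-1/2}$, and express the result $y$ in an orthonormal eigenbasis of $\Lambda$. The two classes become

$$H_0:\ y\sim N(0,D),\qquad H_1:\ y\sim N(0,I_n-D),$$

where

$$D=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 1>\lambda_1\ge\dots\ge\lambda_n>0 .$$

The coordinates $y_i$ are the Fukunaga-Koontz features. Leaving out the eigenvalues $0$ and $1$ loses nothing. Such an eigenvalue is as far from $1/2$ as possible, and checking whether its coordinate vanishes classifies without error.

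Fix $1\le k<n$. A *rank $k$ rule* consists of a $k\times n$ matrix $W$ of rank $k$ and a measurable function $\psi:\mathbb R^k\to[0,1]$. It declares $H_1$ with probability $\psi(Wy)$. An invertible change of the features can be absorbed into $\psi$, so we take $WW^T=I_k$.

Write $e_0$ for the probability of declaring $H_1$ under $H_0$ (a false alarm), and $e_1$ for the opposite error. We consider both criteria of [7]:

1. **(N)** For a given $\alpha\in(0,1)$, minimize $e_1$ subject to $e_0\le\alpha$.
2. **(L)** For a given cost $c>0$, minimize $e_1+c\,e_0$.

## 3 Optimal quadratic classifiers of rank $k$

Section 3.1 recalls the best rule on a given set of coordinates, and Section 3.2 gives the conditions on the eigenvalues. The theorem is proved in Section 3.3. Section 3.4 adds a converse.

### 3.1 The best rule on selected coordinates

For a set $S$ of indices, the log-likelihood ratio of $y_S=(y_i)_{i\in S}$ is a constant plus half of

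$$Q_S(y)=\sum_{i\in S}w_i\,y_i^2,\qquad w_i=\frac1{\lambda_i}-\frac1{1-\lambda_i}. \tag{1}$$

The only statistical result that we quote is the Neyman-Pearson lemma [11, Chapter 3], in the following form.

*Under (N) or (L), some rule that declares $H_1$ when $Q_S>t$ and $H_0$ when $Q_S<t$, breaking ties at random, is optimal among all randomized rules based on $y_S$. Every rule that is optimal among these has this form almost everywhere.*

Ties have probability zero unless $Q_S\equiv0$.

### 3.2 Conditions on the eigenvalues

The *plateau* is the set of indices $i$ at which $|\lambda_i-\frac12|$ is largest.

**Condition 3.1 (Plateau condition [7])** *The plateau has at least $k$ elements.*

Theorem 3.2 of [7] asserts that, under this condition alone, the optimal rank $k$ rule thresholds $Q_S$ for a $k$-element subset $S$ of the plateau. We add the following.

**Condition 3.2 (Side condition)** *Of the eigenvalues above $\frac12$, either at least $k$ or all lie on the plateau. The same is true of the eigenvalues below $\frac12$.*

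A side with no eigenvalues meets this requirement. Thus, given Condition 3.1, the side condition holds in each of these cases:

1. The plateau has $k$ eigenvalues on each side of $\frac12$.
2. The eigenvalues are all at least $\frac12$, or all at most $\frac12$.
3. Every eigenvalue is $\epsilon$, $\frac12$ or $1-\epsilon$. This is the model used in [7] to motivate the Tuned Basis Function detector.

Finally, for $a=0,1,\dots,k$, let

$$S_a=\{1,\dots,a\}\cup\{n-k+a+1,\dots,n\}.$$

This set indexes the $a$ largest and the $k-a$ smallest eigenvalues.

### 3.3 Proof of the low rank optimality

**Theorem 3.3** *In the Gaussian model of Section 2, fix either criterion (N) or criterion (L).*

*(a) For some $a\in\{0,\dots,k\}$, a threshold rule on $Q_{S_a}$ is optimal among all rank $k$ rules.*

*(b) If Conditions 3.1 and 3.2 hold, then for some $k$-element subset $S$ of the plateau, a threshold rule on $Q_S$ is optimal among all rank $k$ rules.*

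The chosen set may depend on $\alpha$ or $c$. For the proof, fix an arbitrary rank $k$ rule $(W,\psi)$. We make its features independent, match each of them to a coordinate of $y$, and imitate it from that coordinate.

#### 3.3.1 Independent features

Rotate the rows of $W$, adjusting $\psi$, so that

$$WDW^T=\operatorname{diag}(\mu_1,\dots,\mu_k),\qquad \mu_1\ge\dots\ge\mu_k .$$

Call the rows $u_1,\dots,u_k$. Since $WW^T=I_k$, the features $u_j^Ty$ are independent centered Gaussians under both hypotheses. Their variances are $\mu_j$ under $H_0$ and $1-\mu_j$ under $H_1$.

#### 3.3.2 Matching

We have the classical interlacing inequalities

$$\lambda_{n-k+j}\le\mu_j\le\lambda_j . \tag{2}$$

Indeed, the span of $u_1,\dots,u_j$ contains a unit vector $v$ whose first $j-1$ coordinates vanish, and then $\mu_j\le v^TDv\le\lambda_j$. The same argument for $-D$ gives the other inequality.

Let $a$ be the number of $\mu_j$ above $\frac12$. Put $i_j=j$ for $j\le a$, and $i_j=n-k+j$ for $j>a$. These distinct indices make up $S_a$. By (2), each $\mu_j$ lies between $\frac12$ and $\lambda_{i_j}$, that is,

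$$\mu_j=t_j\lambda_{i_j}+\frac{1-t_j}{2}\qquad\text{for some }t_j\in[0,1]. \tag{3}$$

#### 3.3.3 Adding noise

Let $g_1,\dots,g_k$ be independent standard normal variables, independent of $y$, and set

$$x_j=\sqrt{t_j}\;y_{i_j}+\sqrt{\frac{1-t_j}{2}}\;g_j . \tag{4}$$

The $x_j$ are independent centered Gaussians. By (3), the variance of $x_j$ is $\mu_j$ under $H_0$. Under $H_1$ it is

$$t_j(1-\lambda_{i_j})+\frac{1-t_j}{2}=1-\mu_j .$$

So $x$ has the same law as $Wy$ under each hypothesis. Therefore $\psi(x)$ is a randomized rule, based only on $y_{i_1},\dots,y_{i_k}$, with exactly the error probabilities of $(W,\psi)$.

#### 3.3.4 Final argument

By Section 3.1, the best threshold rule on $Q_{S_a}$ is at least as good as $\psi(x)$, and hence as $(W,\psi)$. The best of these rules over $a=0,\dots,k$ is then at least as good as every rank $k$ rule. This proves (a).

For (b), it suffices to find distinct indices satisfying (3) inside the plateau. If $\mu_j>\frac12$, then $\lambda_{i_j}$ exceeds $\frac12$ and is one of the $k$ largest eigenvalues. By Condition 3.2, it is already on the plateau. The case $\mu_j<\frac12$ is symmetric. If $\mu_j=\frac12$, then (3) holds with $t_j=0$ for any index, so we reassign all such $j$ to unused plateau indices. Condition 3.1 provides enough of them. Section 3.3.3 applies unchanged, and taking the best $k$-element subset of the plateau proves (b). ∎

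### 3.4 No other features are optimal

The same construction identifies the features of every optimal rule.

**Proposition 3.4** *Fix (N) or (L), and suppose that neither "always $H_0$" nor "always $H_1$" is optimal; this is automatic under (N). If $(W,\psi)$ is optimal, then for some $a$ the row space of $W$ has an orthonormal basis of eigenvectors of $D$ with eigenvalues $\lambda_i$, $i\in S_a$. Under Conditions 3.1 and 3.2, these eigenvalues lie on the plateau.*

*Proof.* Take any distinct indices $i_1,\dots,i_k$ satisfying (3), and let $S$ be their set. We claim that $\mu_j=\lambda_{i_j}$ for all $j$.

If this fails for some $j$, then $t_j<1$ and $w_{i_j}\ne0$. The rule $E[\psi(x)\mid y]$ is optimal among rules based on $y_S$, so it equals $1\{Q_S>t\}$ almost surely for some $t$. Since $0\le\psi\le1$, it follows that

$$\psi(x)=1\{Q_S(y)>t\}\quad\text{almost surely}.$$

Under $H_0$, condition on $x$ and on all $y_i$ with $i\ne i_j$. This fixes the left side. Because $t_j<1$, the variable $y_{i_j}$ remains Gaussian with positive variance, so $Q_S-t$ has the sign of $w_{i_j}$ with positive conditional probability. Hence $\psi=1\{w_{i_j}>0\}$ almost everywhere. A constant answer is then optimal, contrary to assumption.

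For the matching of Section 3.3.2, the claim gives $u_j^TDu_j=\lambda_j$ for $j\le a$. Thus $u_1$ maximizes $v^TDv$ over unit vectors and is an eigenvector. Next, $u_2$ maximizes it on $u_1^\perp$ and is an eigenvector, and so on up to $u_a$. Minimizing instead handles $u_k,u_{k-1},\dots,u_{a+1}$. The last assertion is the claim applied to the matching of Section 3.3.4. ∎

## 4 A numerical example

We show that Condition 3.2 cannot be dropped from Theorem 3.3(b). Take $n=4$, $k=2$, and

$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=\left(\tfrac9{10},\ \tfrac19,\ \tfrac19,\ \tfrac1{10}\right).$$

The plateau is $\{1,4\}$, so Condition 3.1 holds. Use criterion (L) with $c=1$, and compare two pairs of features.

1. **The plateau pair $\{1,4\}$.** The likelihood ratio exceeds $1$ exactly when $y_4^2>y_1^2$, so this is the best rule on the pair. Each of its errors has probability $P(|z|<\frac13|z'|)$, where $z,z'$ are independent standard normals. Hence every rule on this pair has
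$$e_0+e_1\ \ge\ \frac4\pi\arctan\frac13\ >\ \frac4\pi\left(\frac13-\frac1{81}\right)\ >\ 0.40 .$$

2. **The pair $\{2,3\}$.** The variable $y_2^2+y_3^2$ is exponential, with mean $2/9$ under $H_0$ and $16/9$ under $H_1$. Declare $H_1$ when it exceeds $\frac{16}9\log\frac43$. Then
$$e_0+e_1=\left(\tfrac34\right)^8+\tfrac14\ <\ 0.36 .$$

The two eigenvalues *closest* to $\frac12$ thus beat the plateau, contradicting Theorem 3.2 of [7]. The example also applies to (N). At $\alpha=(3/4)^8<0.11$, the second pair attains $e_1=0.25$, while every rule on the plateau pair has $e_1>0.29$.

Nor can "some subset" in Theorem 3.3(b) be replaced by "every subset". For the spectrum $(\frac9{10},\frac9{10},\frac1{10},\frac1{10})$, both conditions hold with $k=2$. The pair $\{1,4\}$ again has $e_0+e_1>0.40$, while the pair $\{3,4\}$ attains $(3/4)^9+1/4<0.33$.

The reason is visible in (4). The noise moves an eigenvalue toward $\frac12$, but never across it. Replacing one $\lambda_i$ by $1-\lambda_i$ swaps the hypotheses in that coordinate alone, which changes the problem.

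## 5 Conclusion

For two zero-mean Gaussian classes, any $k$ linear features have the same laws as a noisy copy of $k$ Fukunaga-Koontz features taken from the ends of the spectrum. The search for an optimal rank $k$ classifier therefore reduces to $k+1$ candidates. The plateau condition alone does not force the best candidate onto the plateau, but together with the side condition it does ensure an optimal classifier there. We do not give a closed formula for the best split $a$.

## A Averaging over the cost

The choice of eigenvalues recommended in [7] is correct on average, with no plateau assumption. This is the Hellinger integral theorem of Kadota and Shepp [8], restated in terms of (L). Let $R_c(W)$ be the minimum of $e_1+c\,e_0$ over rules based on $Wy$.

**Proposition A.1** *In the model of Section 2, $W$ minimizes $\int_0^\infty R_c(W)\,c^{-3/2}\,dc$ if and only if its row space has an orthonormal basis of eigenvectors of $D$ belonging to $k$ eigenvalues farthest from $\frac12$. In particular, if one $W$ is optimal for all costs $c$, it is of this kind.*

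*Proof.* Let $p_0,p_1$ be the densities of $Wy$, so that $R_c(W)=\int\min(p_1,cp_0)$. For $p,q>0$, splitting the integral at $c=p/q$ gives $\int_0^\infty\min(p,cq)\,c^{-3/2}\,dc=4\sqrt{pq}$. Hence

$$\frac14\int_0^\infty R_c(W)\,c^{-3/2}\,dc=\int\sqrt{p_0p_1}=\prod_{j=1}^k\left(1-4\left(\mu_j-\tfrac12\right)^2\right)^{1/4}.$$

By (3), $|\mu_j-\frac12|\le|\lambda_{i_j}-\frac12|$, with distinct indices $i_j$. So the product is at least its value at $k$ eigenvalues farthest from $\frac12$, and their eigenvectors attain that value. Equality forces $\mu_j=\lambda_{i_j}$ for all $j$, and forces these to be $k$ farthest eigenvalues. The last paragraph of the proof of Proposition 3.4 then shows that the $u_j$ are eigenvectors. ∎
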